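# Finite-state approximation and posterior contraction for partially observed Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a finite hidden Markov model needs in order to reproduce the observations of a general stationary, partially observed Markov model. Suppose that the observations take $b$ values and that the underlying chain is positive Harris recurrent, with essential spectral radius at most $\rho<1$ on a weighted supremum space. Then $K$ states give a total variation error per observation of at most $K^{-\alpha}$, for large $K$ and every $\alpha<2\log(1/\rho)/\log b$. This exponent is sharp over the class.

The error decays faster than every power of $K$ for chains with a continuous transition density and geometric drift of arbitrarily small rate, in any dimension. The same holds for infinitely smooth, contracting observation-driven models on a cube, which need not be dominated. Under an exponential moment condition, the superpolynomial rate extends to smooth emission families such as the Gaussian one.

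In these superpolynomial cases, one Dirichlet prior on finite models of unknown order, restricted to exclude slow mixing, gives posterior contraction around the law of the observations at rate $n^{-1/2+o(1)}$. For finite alphabets it also attains, for every $\rho<1$, the optimal worst-case exponent of the cumulative Kullback–Leibler risk.

## 1. Introduction

A partially observed Markov model (POMM) consists of a Markov chain $(Z_t)$ on a general space, of which only a function $Y_t$ is recorded. Hidden Markov models (HMMs) and nonlinear state-space models are the main examples. Douc, Olsson and Roueff [6] proved posterior consistency for parametrized, fully dominated POMMs, taking the consistency of approximate maximum likelihood estimators as an assumption. They left open rates of convergence, nonparametric models, and kernels that are not dominated.

When neither the hidden space nor the kernel is specified, the object to be learned is the law $P$ of the observations. A common approach is to fit an HMM with an unknown finite number $K$ of states [21]. Its success depends on how well such models approximate $P$. For stationary laws we use the metric
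$$
d(P,P')=\sup_{l\ge1}\frac1l\,\|P_l-P'_l\|_{\rm TV},
$$
where $P_l$ is the law of $Y_{1:l}=(Y_1,\dots,Y_l)$. Let $e_K(P)$ be the distance from $P$ to the $K$-state models. A bound on $e_K(P)$ controls samples of all lengths at once.

Discretizing a $q$-dimensional hidden space suggests errors of order $K^{-1/q}$, and hence slow statistical rates. We show that much better approximations exist. Their exponent is governed by an essential spectral radius, which vanishes for many standard models. For those models, $n^{o(1)}$ states reproduce the joint law of $n$ observations up to any prescribed power of $1/n$.

### 1.1 Previous work

Quantization gives filtering errors of order $K^{-1/q}$ under Lipschitz assumptions [18]. The sufficient conditions in [7] for likelihood inference on a grid require a number of points growing polynomially with the sample size. Kontoyiannis and Meyn [14], whose work is closest to our approximation results, show that a Donsker–Varadhan drift condition characterizes the diffusions that finite HMMs can approximate in a weighted operator norm. Their theorem gives no rate in $K$. Another route is to predict from the last $l$ observations, for which [23, 19] give losses of order $1/l$. Exact realization by a finite chain is studied in [11, 26].

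On the statistical side, the posterior rates in [8, 25] assume that the true hidden space is finite. So do the prediction bounds for HMMs in [10]. The oracle inequality in [15] allows misspecification and leaves the approximation error as a term in the bound.

### 1.2 Our approach

The method of [6] bounds the Kullback–Leibler divergence between observed processes by the divergence between complete data. The same observations, however, can be completed in many ways. We choose a completion that is almost finite.

We cut the observations into words, so that only a label from a finite set passes from one word to the next. Suppose that word lengths have tails of order $\delta^l$. At accuracy $\varepsilon$, only words of length up to $k\approx\log(1/\varepsilon)/\log(1/\delta)$ matter. They can be generated with about $b^{k/2}$ states. Making $\delta$ small may require many labels, but *their number does not depend on $\varepsilon$*. The dimension and roughness of the kernel therefore affect only constants.

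The contributions are as follows.

- We bound the best $\delta$ by the essential spectral radius, and show that it vanishes for broad dominated and nondominated classes (Theorem 1).
- We find the sharp approximation exponent for finite alphabets (Theorem 2).
- We prove superpolynomial approximation within a given smooth emission family (Theorem 3).
- We deduce posterior rates and the optimal exponent for prediction (Theorem 4).

Several ingredients are known. The cuts are a version, with several atoms, of the splitting in [1, 17]. The link between quasi-compactness and dominated parts of a kernel is due to Hennion [12], and product minorants of two-step densities appear in [13]. Our nondominated construction combines regeneration for chains with long memory [5], the invariant cones of realization theory [11, 26], and Ruelle's Taylor expansion argument [22]. For continuous observations we combine moment matching [9] with sparse tensor products [24]. The posterior argument uses ideas from [2, 27].

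Section 2 states the results and Section 3 gives examples. Section 4 develops the general tools, Section 5 proves the theorems, and Section 6 concludes.

## 2. Partially observed models and their regeneration radius

### 2.1 Setting

All spaces are standard Borel. Total variation distance is the supremum over events. For a signed measure, $\|\cdot\|$ is the total mass of its variation. The positive constants $C,c$ may change from line to line and do not depend on $n$ or $K$.

We fix a family of emission densities $g(u,\cdot)$ with respect to a $\sigma$-finite measure $\nu$ on the observation space $\mathsf Y$. It is of one of two types.

**(F)** The set $\mathsf Y$ has $b\ge2$ elements, and the family consists of all probability vectors.

**(S)** The parameter $u$ ranges over $\mathbb R^p$, each $g(\cdot,y)$ is $C^\infty$, and for every multi-index $\mathbf i$ there is a constant $C_{\mathbf i}$ with
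$$
\int|\partial_u^{\mathbf i}g(u,y)|\,\nu(dy)\le C_{\mathbf i}\,e^{C_{\mathbf i}|u|}.
$$

Condition (S) holds for Gaussian laws parametrized by mean and log standard deviation, and for Poisson laws parametrized by log mean.

A $K$-state model $\theta$ consists of a $K\times K$ stochastic matrix $Q_\theta$ and emission parameters $u_1,\dots,u_K$. Its *relaxation constant* $\tau(\theta)\in[0,\infty]$ is the least constant such that
$$
\operatorname{osc}(f)\le\tau(\theta)\operatorname{osc}(f-Q_\theta f)\quad\text{for all } f,
$$
where $\operatorname{osc}f=\max f-\min f$. It is finite exactly when $Q_\theta$ has a unique stationary distribution. In that case $P_\theta$ denotes the stationary law of the observations. We define $e_K(P)$ as the infimum of $d(P,P_\theta)$ over these models. It is nonincreasing in $K$, since one can add a copy of a state that is never entered.

**Definition.** A *word chain* consists of a finite set $I$ of labels and finite measures $H_{ij}$, $i,j\in I$, on the nonempty finite words over some alphabet. The total masses $M_{ij}$ of $H_{ij}$ must form an irreducible stochastic matrix. From label $i$, the chain draws $(w,j)$ according to $H_{ij}(dw)$, writes $w$, and continues from $j$.

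Suppose that the length $|w|$ has finite mean, and let $\varpi$ be the stationary distribution of $M$. Draw $(i,w,j)$ and a position $t\in\{1,\dots,|w|\}$ with law proportional to $\varpi_iH_{ij}(dw)$. Write $w$ from position $t$ onwards and continue from $j$. The resulting law $P^H$ is the *stationary output*. By the ergodic theorem for regenerative processes, $P^H$ is ergodic and is the Cesàro limit of the shifted output from any label.

The *regeneration radius* $\rho(P)$ of a stationary law is the infimum of the $\delta\in(0,1)$ such that $P=P^H$ for a word chain with
$$
H_{ij}(|w|>l)=O(\delta^l).
$$
It equals $1$ if there is no such $\delta$. We also write $\rho(U)$ for the radius of the law of a process $U$. Applying a function or a memoryless channel to the letters cannot increase the radius.

### 2.2 Main results

**Bounds on the radius.** For $V\ge1$, let $B_V$ be the space of measurable functions with finite norm $\sup|f|/V$. If a kernel $Q$ is bounded on $B_V$, its essential spectral radius is
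$$
r_e(Q,V)=\lim_{t\to\infty}\operatorname{dist}(Q^t,\text{compact operators})^{1/t}.
$$
This can be zero for a chain that mixes arbitrarily slowly. Consider the following conditions on a stationary process $U$.

**(B1)** $U_t=\varphi(Z_t)$, where $\varphi$ is measurable and $Z$ is a stationary, positive Harris recurrent chain with kernel $Q$.

**(B2)** The state space of $Z$ is Polish. For some $r\ge1$, the law of $(U_{1:r},Z_r)$ given $Z_0=z$ has a density $q(z,\cdot)$, with respect to a fixed measure, that is continuous in $z$. For some $V\ge1$ and $\delta\in(0,1)$, the function $Q^rV$ is finite and continuous, and $Q^rV\le\delta^rV$ outside a compact set.

**(C1)** There is a stationary process $(X_t,U_t)$, with $X_t$ in a compact cube, such that given the past, $U_{t+1}$ has density $u\mapsto w_u(X_t)$ with respect to a fixed measure, and $X_{t+1}=\psi_{U_{t+1}}(X_t)$. The maps $\psi_u$ are $\kappa$-Lipschitz, with $0<\kappa<1$, and $w_u>0$. For an integer $s\ge1$, both $\psi_u$ and $\log w_u$ are $C^s$, with derivatives of orders $1,\dots,s$ bounded uniformly in $u$.

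**Theorem 1.**

*(a) Assume (B1), with $\varphi$ finite-valued and $Q$ bounded on $B_V$. Then $\rho(U)\le r_e(Q,V)$. Conversely, every finite-valued stationary process with $\rho(U)<\delta<1$ has such a representation on a countable state space, with $r_e(Q,V)\le\delta$.*

*(b) Under (B1) and (B2), $\rho(U)\le\delta$.*

*(c) Under (C1), $\rho(U)\le\kappa^s$.*

For finite alphabets, a radius below one is thus the infimum of the essential spectral radii over all such realizations of the process.

**Finite alphabets.** For $0\le\rho<1$, set
$$
\alpha(\rho)=\frac{2\log(1/\rho)}{\log b},\qquad
\gamma(\rho)=\frac{2}{2+\alpha(\rho)}=\frac{\log b}{\log(b/\rho)},
$$
with $\alpha(0)=\infty$ and $\gamma(0)=0$. Let $\mathcal P_\rho$ be the class of laws of $\mathsf Y$-valued processes satisfying (B1) on a countable state space, with $r_e(Q,V)\le\rho$ for some $V$. These POMMs are fully dominated, and their radius is at most $\rho$.

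**Theorem 2.** *Assume (F).*

*(a) If $\rho(P)\le\rho<1$ and $0<\alpha<\alpha(\rho)$, then $e_K(P)\le K^{-\alpha}$ for all large $K$.*

*(b) If $0<\rho<1$ and $\alpha>\alpha(\rho)$, then some $P\in\mathcal P_\rho$ satisfies $e_K(P)\ge K^{-\alpha}$ for all large $K$.*

**Smooth emission families.** In case (S) we use the following conditions.

**(D1)** Given a stationary $\mathbb R^p$-valued process $U$ with $\rho(U)=0$, the $Y_t$ are independent with densities $g(U_t,\cdot)$.

**(D2)** For every $a>0$ there is $C_a$ such that $\mathbb E\exp(a\sum_{t=1}^l|U_t|)\le C_a^l$ for all $l\ge1$.

**Theorem 3.** *Under (S), (D1) and (D2), the law $P$ of $Y$ satisfies $e_K(P)=O(K^{-\alpha})$ for every $\alpha>0$.*

The approximating models use the same emission family as the true one.

**Remark 1.** Suppose that $e_K(P)$ decays superpolynomially, and fix $\eta,A>0$. By Markov's inequality, for large $n$ some model with $\lceil n^\eta\rceil$ states has a stationary likelihood for $Y_{1:n}$ within a factor $1\pm n^{-A}$ of the true one, with probability at least $1-n^{-A}$. These are existence statements, and the constants depend on $P$.

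**Posterior contraction.** We construct a prior $\lambda$ on finite models in three steps.

**(P1)** Draw $K$ with probabilities satisfying $ce^{-CK^2}\le\pi(K)\le Ce^{-cK^\beta}$, for some $\beta\in(0,2]$.

**(P2)** Draw the rows of $Q_\theta$ and the emission parameters independently. The rows are symmetric Dirichlet with a fixed positive parameter, as are the emission vectors in case (F). In case (S), the emission parameters have a density $\omega$ with $\omega(u)\ge\exp(-Ce^{C|u|})$ and $\int e^{c|u|}\omega(u)\,du<\infty$.

**(P3)** Condition on the event $\tau(\theta)\le(1+\log K)^2$.

The event in (P3) contains $\{K=1\}$, so it has positive probability. It excludes nearly reducible matrices, which are also controlled in [8, 25].

Let $p_\theta(y_{1:n})$ be the likelihood with uniform initial distribution. Write $p_\lambda=\int p_\theta\,\lambda(d\theta)$ for the marginal likelihood and $\lambda_n$ for the posterior given $Y_{1:n}$.

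**Theorem 4.** *Let $\lambda$ satisfy (P1)–(P3). Suppose either that (F) holds and $\rho(P)\le\rho<1$, in which case put $\gamma=\gamma(\rho)$, or that (S), (D1) and (D2) hold, in which case put $\gamma=0$.*

*(a) For every $\eta>0$,*
$$
\lambda_n\big(\theta:\ d(P_\theta,P)>n^{-1/2+\gamma/\beta+\eta}\big)\longrightarrow0\qquad P\text{-a.s.}
$$

*(b) In case (F), $\mathrm{KL}(P_n\|p_\lambda)\le n^{\gamma+o(1)}$.*

*(c) In case (F), let $0<\rho<1$ and $\gamma'<\gamma(\rho)$. For every law $\mathbb M$ on $\mathsf Y^{\mathbb N}$, some $P\in\mathcal P_\rho$ satisfies $\mathrm{KL}(P_n\|\mathbb M_n)\ge n^{\gamma'}$ for all large $n$.*

The divergence in (b) is the sum of the risks of the first $n$ posterior predictive distributions, measured against the true predictor given the whole past. By (c), no forecaster has a better worst-case exponent, although $\lambda$ does not depend on $\rho$. When $\gamma=0$, part (a) gives the parametric exponent $1/2$. When $\gamma>0$, we do not claim that its exponent is optimal.

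Part (a) also holds for any data law that is absolutely continuous with respect to $P$. As in [6], this covers arbitrary initial distributions when the transition density is positive.

The next result applies to priors placed directly on general models.

**Corollary 5.** *Fix the emission family. Let $(P^\xi)$ be a measurable family of laws, each satisfying the assumptions of Theorem 4 with $\gamma=0$, and let $\Pi$ be any proper prior on $\xi$. For $\Pi$-almost every $\xi_\star$ and every $\eta>0$,*
$$
\Pi\big(d(P^\xi,P^{\xi_\star})>n^{-1/2+\eta}\mid Y_{1:n}\big)\longrightarrow0\qquad P^{\xi_\star}\text{-a.s.}
$$

## 3. Examples

### 3.1 Nonlinear state-space and stochastic volatility models

Consider, on $\mathbb R^q$, the chain
$$
Z_{t+1}=f(Z_t)+\Sigma(Z_t)\zeta_{t+1}.
$$
Assume that $f$ and $\Sigma$ are continuous, that $\Sigma$ is bounded and invertible, and that $|f(z)|\le\kappa|z|+C$ with $0<\kappa<1$. Let the $\zeta_t$ be i.i.d. with a positive continuous density.

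Suppose that $\mathbb E|\zeta_1|^s<\infty$ for some $s\ge1$, and take $V(z)=(1+|z|)^s$. Then $QV$ is continuous and $\limsup_{|z|\to\infty}QV(z)/V(z)\le\kappa^s$. The chain is Feller and Lebesgue irreducible, so this drift gives positive Harris recurrence [16]. Theorem 1(b) yields $\rho(Z)\le\kappa^s$. If all moments are finite, every finite-valued function of $Z$ is therefore approximated superpolynomially. No modulus of continuity is required of $f$, $\Sigma$ or the noise density.

Suppose further that $\zeta_1$ has all exponential moments, and let $U_t=\varphi(Z_t)$ with $\varphi$ measurable and of at most linear growth. The stationary chain satisfies $|Z_t|\le C\sum_{j\ge0}\kappa^j(1+|\zeta_{t-j}|)$. Hence
$$
\sum_{t=1}^l|U_t|\le C\sum_{t=1}^l(1+|\zeta_t|)+C\sum_{j\ge0}\kappa^j|\zeta_{-j}|.
$$
Independence and Jensen's inequality give (D2).

This covers Gaussian observations whose mean and log variance are arbitrary functions of $Z_t$ with linear growth. In particular, it covers the stochastic volatility model $Y_t=\sigma e^{Z_t/2}\epsilon_t$ with Gaussian $\epsilon_t$, including nonlinear volatility dynamics.

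### 3.2 Observation-driven models

Let $Y_t\in\{0,1\}$, with
$$
\mathbb P(Y_{t+1}=1\mid\text{past})=\frac1{1+e^{-X_t}},\qquad X_{t+1}=a_0+a_1X_t+a_2Y_{t+1},\qquad 0<|a_1|<1.
$$
The transition law has two atoms that move with $X_t$, so the model is not fully dominated. On a compact invariant interval, (C1) holds for every $s$. Thus $\rho(Y)=0$, and Theorems 2 and 4 apply with $\rho=0$. By Theorem 1(a), the observations also have an exact, fully dominated realization.

## 4. A general approach through word chains

### 4.1 Perturbation and implementation

Write $H^l_{ij}$ for the restriction of $H_{ij}$ to words of length $l$.

**Lemma 6.** *If two word chains have finite mean lengths and the same matrix $M$, then*
$$
d(P^H,P^{H'})\le\Delta:=\max_i\sum_{j,l}l\,\|H^l_{ij}-H'^{\,l}_{ij}\|.
$$

*Proof.* The unnormalized laws of the initial quadruple $(i,w,j,t)$ have masses at least one and differ in norm by at most $\Delta$. Their normalizations are therefore within $\Delta$ in total variation. Each later word and label can be coupled with failure probability at most $\Delta/2$. The first $n$ letters involve at most $n-1$ later words. ∎

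We say that a finite model *implements* a word chain $H$ on $\mathsf Y$ if it has the following description. A transition may end the current word with a label $j$, and the next state is then drawn from an entrance law $\chi_j$. Starting from $\chi_i$, the emitted word and its final label have law $H_{ij}(dw)$.

**Lemma 7.** *Let $\theta$ be a finite model and $\tau=\tau(\theta)$.*

*(a) For all $t$ and $f$, $\operatorname{osc}(\sum_{s=0}^tQ_\theta^sf)\le2\tau\operatorname{osc}f$.*

*(b) If the rows of $Q_{\theta'}$ are within $\varepsilon$ of those of $Q_\theta$ in total variation, and $4\tau\varepsilon\le1$, then $\tau(\theta')\le2\tau$.*

*(c) Suppose that $\theta$ implements $H$, and that from every state the mean time to the end of the word is at most $k$. Then $\tau\le Ck$, where $C$ depends only on $M$, and $P_\theta=P^H$.*

*Proof.* For (a), applying $I-Q_\theta$ to the sum gives $f-Q_\theta^{t+1}f$. For (b), use
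$$
\operatorname{osc}f\le\tau\operatorname{osc}(f-Q_{\theta'}f)+2\tau\varepsilon\operatorname{osc}f.
$$

For (c), fix a label $i$. Let $\sigma\ge1$ be the first time at which a new word starts from $i$. Irreducibility of $M$ gives $\mathbb E_x\sigma\le Ck$ for all states $x$. The function $h=f-Q_\theta f$ is nonnegative at a maximum of $f$ and nonpositive at a minimum, so $|h|\le\operatorname{osc}h$. By Dynkin's formula,
$$
|f(x)-\chi_if|=\Big|\mathbb E_x\sum_{t=0}^{\sigma-1}h(X_t)\Big|\le Ck\operatorname{osc}h.
$$
This bounds $\tau$. Both $P_\theta$ and $P^H$ are the Cesàro limit of the shifted output from $\chi_i$, so they agree. ∎

### 4.2 Splitting with several atoms

**Lemma 8.** *Assume (B1). Suppose that*
$$
\mathbb P_z\big((U_{1:r},Z_r)\in\cdot\big)=\sum_{i\in I}s_i(z)\mu_i+R(z,\cdot),
$$
*where $I$ is finite, $s_i\ge0$, the $\mu_i$ are probabilities, and $R$ is a nonnegative kernel. Let $V\ge1$ be a function of the last coordinate, with $\mu_iV<\infty$ and $RV\le\delta^rV$ for some $\delta<1$. Then $\rho(U)\le\delta$.*

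*Proof.* Generate the process in blocks of length $r$. From state $z$, draw the next block and its final state from $\mu_i$ with probability $s_i(z)$. Otherwise draw them from the normalization of $R(z,\cdot)$. Whenever $\mu_i$ is selected, start a new word with label $i$.

Given that label, the future is independent of the past. The probability that a word from label $i$ has more than $N$ blocks is $\mu_iR^N1\le\delta^{rN}\mu_iV$. Restricting the labels to a closed irreducible class gives a word chain $H$ with the required tails.

After its first block, the output from any label has the law of $U$ under some initial distribution of $Z$. By positive Harris recurrence, the Cesàro limit of its shifts is the stationary law of $U$. That law is therefore $P^H$. ∎

### 4.3 Positive cubature for words

We use Richter's theorem [20, 3]: given a finite measure on a measurable space and $D$ integrable functions, there is a positive measure with at most $D$ atoms in that space that gives them the same integrals.

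**Lemma 9.** *Assume (S) and fix $\vartheta\in(0,1)$. There are constants $a,C_0\ge1$ with the following property. For all integers $l,J\ge1$ and every finite measure $H$ on a bounded Borel set $F\subset(\mathbb R^p)^l$, there is a positive measure $H'$ of the same mass, with at most $C_0^l2^{2\vartheta J}$ atoms, all in $F$, such that*
$$
\Big\|\int\bigotimes_{t=1}^lg(u_t,\cdot)\,d(H-H')\Big\|_1\le C_0^l2^{-J/2}\int e^{a\sum_t|u_t|}\,dH.
$$

*Proof.* Choose an integer $r>p/\vartheta$. For $j\ge1$, tile $[-j,j)^p$ by cubes of side $1/\lceil2^{j/r}\rceil$. On each cube, let $g_j(u,y)$ be the Taylor polynomial of $g(\cdot,y)$ of degree $r-1$ at a corner. Set $g_j=0$ elsewhere, and $g_0=0$. For some $a\ge1$,
$$
\|g(u,\cdot)-g_j(u,\cdot)\|_1\le C2^{-j}e^{a|u|}.
$$
Inside the tiled region this follows from (S). Outside it, we have $1\le2^{-j}e^{|u|}$.

Put $h_j=g_{j+1}-g_j$. Then $g=\sum_{j\ge0}h_j$ in $L^1$, and $\|h_j(u,\cdot)\|_1\le C2^{-j}e^{a|u|}$. Since $r>p/\vartheta$, each $h_j$ is a sum of at most $C2^{\vartheta j}$ products of a bounded function of $u$ and an integrable function of $y$.

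Expand the tensor product and keep the terms with $j_1+\dots+j_l\le J$. The remainder has norm at most
$$
C^le^{a\sum|u_t|}\sum_{j_1+\dots+j_l>J}2^{-\sum j_t}\le C^l(1-2^{-1/2})^{-l}\,2^{-J/2}e^{a\sum|u_t|}.
$$
The part that is kept is a sum of products of a function of $u_{1:l}$ and a function of $y_{1:l}$. Their number is at most
$$
\sum_{j_1+\dots+j_l\le J}C^l2^{\vartheta\sum j_t}\le C^l(1-2^{-\vartheta})^{-l}\,2^{2\vartheta J}.
$$
Apply Richter's theorem to these functions of $u_{1:l}$, together with $1$ and $e^{a\sum|u_t|}$. The kept part integrates to zero against $H-H'$. The remainder obeys the same integrated bound under $H$ and $H'$. ∎

### 4.4 Separation of finite models

**Lemma 10.** *Let $T\ge1$, $\tau(\theta),\tau(\theta')\le T$, $d(P_\theta,P_{\theta'})>\varepsilon$ and $n\varepsilon\ge16T$. Let $p,p'$ be the densities of $Y_{1:n}$ under the two models, with arbitrary initial distributions. Then, for an absolute constant $c>0$,*
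$$
\int\sqrt{pp'}\le2e^{-cn\varepsilon^2/T^2}.
$$

*Proof.* Choose $l$ and $B\subset\mathsf Y^l$ with $P_{\theta,l}(B)-P_{\theta',l}(B)>l\varepsilon$. Then $l<1/\varepsilon\le n/2$. Put $N=n-l+1\ge n/2$ and $S=\sum_{t=1}^N\mathbf 1_B(Y_{t:t+l-1})$.

Under either model, apply Lemma 7(a) to $f(x)=\mathbb P(Y_{1:l}\in B\mid X_1=x)$. It shows that the mean of $S$ is within $2T$ of its stationary value.

Now consider the Doob martingale of $S$ for the filtration of states and observations. At time $t$, the windows containing $t$ contribute at most $l$ to its increment. The windows starting after $t$ contribute at most $2T$, by Lemma 7(a). The increments are thus bounded by $3lT$.

The midpoint of the two stationary means is at distance at least $Nl\varepsilon/2-2T\ge nl\varepsilon/8$ from each actual mean. By Azuma's inequality, the test comparing $S$ with this midpoint has both errors at most $\exp(-n\varepsilon^2/(1152T^2))$. Apply the Cauchy–Schwarz inequality on its acceptance and rejection regions. ∎

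## 5. Proof of main results

### 5.1 Proof of Theorem 1

**Part (a).** We may assume $r_e(Q,V)<\delta<1$. Conjugate all kernels by $V$, that is, multiply a kernel from $z$ to $z'$ by $V(z')/V(z)$. The norm of a positive kernel is then the supremum of its total mass.

*Step 1: a dominated part.* Choose $r$ such that $Q^r$ is within $\delta^r/3$ of a compact operator. The adjoint of that operator is compact, so it maps the Dirac masses to a totally bounded set. Hence there are finitely many points $z_j$ with
$$
\min_j\|Q^r(z,\cdot)-Q^r(z_j,\cdot)\|\le\delta^r\quad\text{for all }z.
$$
Put $\mu=\sum_jQ^r(z_j,\cdot)$, $D(z,\cdot)=Q^r(z,\cdot)\wedge\mu$ and $E=Q^r-D$. Then $\|E\|\le\delta^r$.

Write $Q^r=\sum_vQ_v$, where $Q_v$ is the part on which $U_{1:r}=v$. Multiplying $Q_v$ by a jointly measurable density of $D$ with respect to $Q^r$ gives nonnegative decompositions
$$
Q_v=D_v+E_v,\qquad\sum_vD_v=D,\qquad\sum_vE_v=E.
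$$

*Step 2: two dominated factors.* Let $A,B$ be kernels with densities $a,b$ with respect to $\mu$, both bounded by a constant $L$. We claim that $AB$ can be approximated in norm, from below, by finite sums of nonnegative rank-one kernels.

The map $z''\mapsto b(\cdot,z'')$ takes values in the separable space $L^1(\mu)$. So there are finitely many disjoint sets $F_j$, covering all but $\mu$-mass $\varepsilon$, on each of which its range has diameter at most $\varepsilon$. Choose $z''_j\in F_j$ and set
$$
s_j(z)=\Big(\int a(z,z')b(z',z''_j)\,\mu(dz')-L\varepsilon\Big)^+.
$$
Then $\sum_js_j\otimes\mu|_{F_j}\le AB$, and the difference has norm at most $(2L+L^2)\|\mu\|\varepsilon$. This proves the claim.

*Step 3: many blocks.* Expand each product $Q_{v_1}\cdots Q_{v_N}$ into factors $D_v$ and $E_v$. A term with at least two $D$ factors has the form $ABG$, where $A$ and $B$ end at the first and second of them, and $G$ is a bounded positive kernel. Step 2 applies to $AB$. There are finitely many such terms, so their total approximation error can be made less than $\delta^{rN}$.

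Summed over the words, the other terms have norm at most $\delta^{rN}+N\|Q^r\|\delta^{r(N-1)}$. Undo the conjugation and apply Lemma 8 to blocks of length $rN$. For large $N$ this gives
$$
\rho(U)\le\big(2\delta^{rN}+N\|Q^r\|\delta^{r(N-1)}\big)^{1/(rN)}.
$$
Let $N\to\infty$, and then $\delta\downarrow r_e(Q,V)$.

For the converse, take a word chain with tails $O(\delta'^{\,l})$, where $\delta'<\delta$. Use as state the remaining part of the current word together with its final label, keeping only states that can occur. This chain is countable, irreducible and positive recurrent. Put $V=\delta^{-l}$ when $l$ letters remain. The rows with $l=1$ form a bounded operator of finite rank, and the other rows form an operator of norm at most $\delta$.

**Part (b).** Fix $z_0$ in the compact set. Let $\mu_\varepsilon$ have density $\inf q(z,\cdot)$, where the infimum is over the open $\varepsilon$-ball around $z_0$. By continuity and monotone convergence, $\mu_\varepsilon V\uparrow Q^rV(z_0)$ as $\varepsilon\downarrow0$. Since $Q^rV$ is continuous, for small $\varepsilon$ we have $Q^rV(z)-\mu_\varepsilon V\le\delta^r$ throughout the ball.

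Cover the compact set by finitely many such balls and refine the cover to a partition. On each cell, subtract the corresponding measure from the law of $(U_{1:r},Z_r)$. Subtract nothing outside the compact set. The remainder satisfies $RV\le\delta^rV$ everywhere, and Lemma 8 applies.

**Part (c).** The transition laws may now be mutually singular. We enlarge the set of initial conditions to certain linear functionals, which still give positive laws for $U$.

*Step 1: distortion.* Let $\|\cdot\|$ be the $C^s$ norm, or its dual norm. For a word $v=u_1\cdots u_r$, put
$$
\Psi_v=\psi_{u_r}\circ\dots\circ\psi_{u_1},\qquad W_v=\prod_{t=1}^rw_{u_t}\circ\Psi_{u_1\cdots u_{t-1}}.
$$
In the rest of this proof, constants do not depend on $v$ or $r$.

All derivatives of $\Psi_v$ of orders $1,\dots,s$ are $O(\kappa^r)$. This follows by induction on the order. One more composition multiplies the highest derivative by at most $\kappa$ and adds products of at least two lower derivatives, which are $O(\kappa^{2r})$. Summing over $t$, the derivatives of $\log W_v$ are uniformly bounded. Hence, for some $L\ge1$,
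$$
\|W_v\|\le L\inf W_v.
$$

*Step 2: admissible functionals.* Call $\xi\in(C^s)^*$ *admissible* if $\xi(1)=1$ and $\xi$ is within $1/(2L)$ of a point evaluation. Then
$$
\xi(W_v)\ge\tfrac12\inf W_v\ge\frac{\|W_v\|}{2L}. \tag{1}
$$
Integrating $W_{vu}$ over $u$ gives $W_v$, and the integral converges in $C^s$. Thus $v\mapsto\xi(W_v)$ is a consistent family of probability densities. Define
$$
\xi_v(f)=\frac{\xi(W_v\cdot f\circ\Psi_v)}{\xi(W_v)}.
$$
We have $\xi(W_{vv'})=\xi(W_v)\,\xi_v(W_{v'})$, and (1) gives $|\xi_v(f)|\le C\|f\circ\Psi_v\|$.

*Step 3: a finite net.* Let $x_v$ be the image under $\Psi_v$ of a fixed point of the cube. Let $\tilde f$ be the Taylor polynomial of $f$ of degree $s-1$ at $x_v$. On the image of $\Psi_v$, derivatives of $f-\tilde f$ of order $j$ are $O(\kappa^{r(s-j)}\|f\|)$. In the chain rule they are multiplied by $j$ derivatives of $\Psi_v$. Therefore
$$
\|(f-\tilde f)\circ\Psi_v\|\le C\kappa^{rs}\|f\|.
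$$
It follows that $\xi_v$ is within $C\kappa^{rs}$ of the functional $f\mapsto\xi_v(\tilde f)$, which has the form
$$
f\mapsto f(x)+\sum_{1\le|\mathbf i|<s}c_{\mathbf i}\,\partial^{\mathbf i}f(x),\qquad|c_{\mathbf i}|\le C\kappa^r.
$$
These functionals form a norm-compact set, because derivatives of order below $s$ are Lipschitz. Choose a finite $\kappa^{rs}$-net $(\xi_j)$ in this set. For every admissible $\xi$ and every $v$ of length $r$, there is then a first index $j$ with $\|\xi_v-\xi_j\|\le C_1\kappa^{rs}$.

*Step 4: regeneration.* Put $\varepsilon=4LC_1\kappa^{rs}$. For large $r$ we have $\varepsilon<1$, and each $\xi_j$ is within $1/(4L)$ of a point evaluation. Then
$$
\xi_v=(1-\varepsilon)\xi_j+\varepsilon\xi',\qquad \xi'=\xi_j+\frac{\xi_v-\xi_j}{\varepsilon},
$$
and both $\xi_j$ and $\xi'$ are admissible.

Starting from $\xi$, draw a block $v$ of length $r$ with density $\xi(W_v)$. With probability $1-\varepsilon$, end the word with label $j$ and continue from $\xi_j$. Otherwise continue the word from $\xi'$. By linearity and induction on the number of blocks, the output has densities $\xi(W_\cdot)$. A word has more than $N$ blocks with probability $\varepsilon^N$.

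Restrict the labels to a closed irreducible class to obtain a word chain $H$. The law $P$ of $U$ has densities $\mathbb E W_v(X_0)$. By (1), the output from each label dominates $P/(2L)$. Shifting and averaging gives $P^H\ge P/(2L)$. Since $P$ is stationary and $P^H$ is ergodic, they are equal. Thus $\rho(U)\le\varepsilon^{1/r}$, which tends to $\kappa^s$ as $r\to\infty$. ∎

### 5.2 Proof of Theorem 2

**Part (a).** We construct, for every large $K$, a $K$-state model $\theta_K$ with
$$
d(P,P_{\theta_K})\le K^{-\alpha},\qquad\tau(\theta_K)\le C\log K, \tag{2}
$$
and, for all $n$,
$$
\mathrm{KL}(P_n\|p_{\theta_K})\le C+\log K+nK^{-\alpha}. \tag{3}
$$

Choose $\delta\in(\rho,1)$ with $\alpha<\alpha(\delta)$, and a word chain $H$ for $P$ with tails $O(\delta^l)$. Let $k$ be the largest even integer with $5|I|b^{k/2}\le K$. Put $\varepsilon=\delta^k$, so that $k\varepsilon=o(K^{-\alpha})$.

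Let $G(w)=(2b)^{-|w|}$, which is a probability on words. Define
$$
H'_{ij}(w)=(1-\varepsilon)H_{ij}(w)\mathbf 1_{\{|w|\le k\}}+a_{ij}G(w),
$$
where $a_{ij}$ is chosen to keep the mass equal to $M_{ij}$. Then $\varepsilon M_{ij}\le a_{ij}\le C\varepsilon$. Lemma 6 gives $d(P,P^{H'})\le Ck\varepsilon$.

We implement $H'$ with three kinds of states.

- A *free state* $j$ emits a uniform letter. It then stays put with probability $1/2$, and otherwise ends the word with label $j$. From label $i$, it is entered with probability $a_{ij}$.
- A *prefix state* $(i,v)$, with $1\le|v|\le k/2$, emits the last letter of $v$. These states generate the first summand of $H'$ letter by letter, using its conditional probabilities given $(i,v)$. At each of them the word may end, with a final label. If it continues beyond length $k/2$, its entire remainder $v'$ and its final label $j$ are drawn in a single transition.
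- A *suffix state* $(j,v')$, with $1\le|v'|\le k/2$, emits the first letter of $v'$ and removes it. When nothing remains, it ends the word with label $j$.

Discard prefix states of probability zero. At most $5|I|b^{k/2}$ states remain, and we add unused copies to reach $K$. Lemma 7(c) gives (2).

For (3), we compare complete data. Short words contribute at most $-\log(1-\varepsilon)$ to the divergence between the laws of $(w,j)$ under $H$ and $H'$. Long words satisfy $H_{ij}(w)/H'_{ij}(w)\le(2b)^{|w|}/\varepsilon$. From any label, the divergence is therefore at most
$$
-\log(1-\varepsilon)+C\sum_{l>k}\delta^l\big(\log(1/\varepsilon)+l\log(2b)\big)\le Ck\varepsilon.
$$

Start the finite model in the free state $j$, where $j$ is distributed as the final label of the initial partial word under $P^H$. The divergence for that partial word is at most $\log(2b)$ times its mean length, which is finite. The sample $Y_{1:n}$ is a function of this word and the next $n$ words. By the chain rule and data processing, its divergence is at most $C+Cnk\varepsilon$. Any initial distribution is at most $K$ times the uniform one, and (3) follows.

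**Part (b).** Call two of the letters $0$ and $1$, and fix $L\ge2$. Let $\mathsf B$ be the set of blocks of length $L$ that begin with $1$. Put $N_m=|\mathsf B^m|=b^{(L-1)m}$.

Given nonempty sets $S_m\subset\mathsf B^m$, generate independent words as follows. Draw $m\ge1$ with probability $(1-\rho^L)\rho^{L(m-1)}$, draw $v$ uniformly from $S_m$, and write $0^Lv$. Let $P$ be the stationary output.

To see that $P\in\mathcal P_\rho$, use the remaining part of the word as state. Take $V$ proportional to $\rho^{-l}/l^2$ when $l$ letters remain. Then $QV$ is finite, $QV/V\to\rho$ as $l\to\infty$, and there are finitely many states of each length. Hence $r_e(Q,V)\le\rho$.

A letter $1$ preceded by $L$ zeros must be the first letter of some $v$. Indeed, every later position of $v$ has a $1$ among its $L$ predecessors. The end of $v$ is marked by the first block boundary that is followed by $0$. So, for $v\in\mathsf B^m$, the pattern $0^Lv0$ occurs exactly where the word $0^Lv$ is written. With $l_m=L(m+1)+1$, this gives
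$$
P_{l_m}(0^Lv0)=c_m\frac{\mathbf 1_{S_m}(v)}{|S_m|},\qquad c_m=c\rho^{Lm}, \tag{4}
$$
where $c$ does not depend on the sets.

For $K\le N_m$, round the initial, transition and emission probabilities of a $K$-state model. This gives a $(c_m/40)$-net in $\ell^1$ for its possible laws of $l_m$ observations. The logarithm of the size of the net is at most $CK^2\log(CKl_m/c_m)\le CK^2m$.

Suppose that $e_K(P)<c_m/(80l_m)$. Restrict each element of the net to the patterns in (4) and divide by $c_m$. The uniform law on $S_m$ is then within $1/20$ in $\ell^1$ of one of the resulting vectors. Two sets that are this close to the same vector differ in at most $N_m/10$ elements. Each vector therefore accounts for at most $2^{N_m/2}$ sets.

Take $K_m=\lfloor c'(N_m/m)^{1/2}\rfloor$ with $c'$ small. For large $m$, some nonempty set is not accounted for, and we choose it as $S_m$. By (4), these choices can be made separately for each $m$. They give a single $P$ with $e_{K_m}(P)\ge c_m/(80l_m)$ for all large $m$. By monotonicity,
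$$
e_K(P)\ge K^{-\alpha(\rho)L/(L-1)-o(1)}.
$$
Taking $L$ large proves the assertion. ∎

### 5.3 Proof of Theorem 3

Fix $\alpha>0$. We construct models satisfying (2), all of whose emission parameters have norm at most $\log K$.

The order in which constants are chosen matters. First choose $\vartheta\in(0,1)$ with $5\vartheta\alpha<1$. Next take $a,C_0$ from Lemma 9 and $C_a\ge1$ from (D2), and put $C_1=C_0C_a$. Finally choose $\delta$ so small that $2C_1^5\le\delta^{-\vartheta}$. By (D1), $U$ is the stationary output of a word chain $H$ with tails $O(\delta^l)$.

In the stationary output, consider the event that a word from label $i$ starts at time $1$. This shows that
$$
H^l_{ij}\le C\,\mathbb P(U_{1:l}\in\cdot). \tag{5}
$$
Here $C$ depends on $H$, and hence on $\delta$, but not on $l$.

Let $k$ be the largest integer with $\delta^{-5\vartheta k}\le K$. Put $\varepsilon=\delta^k$ and $R=\vartheta\log(1/\varepsilon)\le\log K$. Remove from each $H_{ij}$ the words that are longer than $k$ or contain a letter of norm above $R$. Put the removed mass on the one-letter word $0$. By (D2) with $1/\vartheta$ in place of $a$, we have $\mathbb P(|U_1|>R)\le C\varepsilon$. By (5), this modification contributes at most $Ck^3\varepsilon$ to the quantity $\Delta$ of Lemma 6.

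Let $J$ be the least integer with $2^{J/2}\ge C_1^k/\varepsilon$. Apply Lemma 9 to the retained part of each $H^l_{ij}$, for $l\le k$. By (5) and (D2), each resulting error on the observed words is at most $C\varepsilon$. All masses $M_{ij}$ are preserved. By Lemma 6, applied to the observed words, the new observation law is within $Ck^3\varepsilon$ of $P$.

The new chain has finitely many words over $\mathbb R^p$. Implement it with one state for each position in each word, for each pair of labels. The emission parameter of a state is the letter at that position. The number of states is at most
$$
|I|^2\big(1+k^2C_0^k2^{2\vartheta J}\big)\le|I|^2\big(1+4k^2C_1^{5k}\varepsilon^{-4\vartheta}\big)\le\varepsilon^{-5\vartheta}\le K
$$
for large $K$, by the choice of $\delta$. Add unused copies to reach $K$. Lemma 7(c) gives $\tau\le Ck\le C\log K$. Finally, $\varepsilon\le\delta^{-1}K^{-1/(5\vartheta)}$, so $k^3\varepsilon=o(K^{-\alpha})$. ∎

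### 5.4 Proof of Theorem 4

Write $p_\star$ for the true density of $Y_{1:n}$. Conditioning in (P3) does not decrease the mass of a subset of the conditioning event. It increases the mass of any set by at most a constant factor.

**Part (b).** Fix $0<\alpha<\alpha(\rho)$. Let $K=\lceil n^{1/(2+\alpha)}\rceil$, and take $\theta_K$ satisfying (2) and (3). Let $\mathcal N$ be the set of $K$-state models whose transition and emission probabilities are all at least $1-1/n$ times those of $\theta_K$.

By Lemma 7(b), $\mathcal N$ lies in the event of (P3) for large $n$. By Lemma 11 in the appendix, $\lambda(\mathcal N)\ge\exp(-CK^2\log n)$. On $\mathcal N$ we have $p_\theta\ge(1-1/n)^{2n}p_{\theta_K}\ge p_{\theta_K}/16$. Hence
$$
\mathrm{KL}(P_n\|p_\lambda)\le CK^2\log n+nK^{-\alpha}\le Cn^{2/(2+\alpha)}\log n.
$$
Let $\alpha\uparrow\alpha(\rho)$.

**Part (a).** *Step 1: the denominator.* We show that, for every $\zeta>0$, almost surely,
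$$
L_n:=\log\frac{p_\star(Y_{1:n})}{p_\lambda(Y_{1:n})}\le n^{\gamma+\zeta}\quad\text{eventually}. \tag{6}
$$

In case (F), $L_n$ is a submartingale, and $\mathbb EL_n^+\le1+\mathrm{KL}(P_n\|p_\lambda)$. Part (b), Doob's maximal inequality at dyadic times and the Borel–Cantelli lemma give (6).

In case (S), let $K=\lceil n^{\zeta'}\rceil$ with $\zeta'>0$ small. Section 5.3 provides $\theta_K$ with $d(P,P_{\theta_K})\le n^{-3}$, relaxation constant $O(\log K)$, and emission parameters bounded by $\log K$. Let $\mathcal N$ consist of the $K$-state models such that:

- their transition probabilities are at least $1-n^{-3}$ times those of $\theta_K$;
- their emission parameters are within $n^{-C}$ of those of $\theta_K$.

By (S), we can choose $C$ so that corresponding emission densities are within $n^{-3}$ in $L^1$. Lemmas 7(b) and 11, together with (P1) and (P2), give $\lambda(\mathcal N)\ge\exp(-CK^C\log n)$, with $C$ independent of $\zeta'$.

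Start each model in $\mathcal N$ from the stationary distribution of $\theta_K$. By coupling, its law for $Y_{1:n}$ is within $3n^{-2}$ of $P_n$. The same is true of the prior average $\bar p$ of these densities over $\mathcal N$. Hence $P(\bar p<p_\star/2)\le6n^{-2}$. Since $p_\lambda\ge\lambda(\mathcal N)\bar p/K$, the Borel–Cantelli lemma gives (6) when $\zeta'$ is small enough.

*Step 2: a sieve.* Choose $\zeta>0$ with $4\zeta/\beta+2\zeta<\eta$, and put $r_n=n^{\gamma+\zeta}$. Let $\Theta_n$ consist of the models that satisfy the restriction in (P3) and have at most $K_n=\lceil n^{(\gamma+2\zeta)/\beta}\rceil$ states. In case (S), require also that all emission parameters have norm at most $n^{2\zeta}$.

The prior tails give $\lambda(\Theta_n^c)\le e^{-3r_n}$ for large $n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely,
$$
\int_{\Theta_n^c}\frac{p_\theta}{p_\star}\,d\lambda\le e^{-2r_n}\quad\text{eventually}.
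$$
With (6), this gives $\lambda_n(\Theta_n^c)\to0$.

Apply the same two tools to the envelope in Lemma 12. Almost surely, for large $n$,
$$
\sup_{\Theta_n}\frac{p_\theta}{p_\star}\le e^{s_n},\qquad s_n=n^{2\gamma/\beta+\eta}. \tag{7}
$$
Since $\beta\le2$, we also have $r_n\le s_n$.

*Step 3: the numerator.* Put $2\varepsilon_n=n^{-1/2+\gamma/\beta+\eta}$ and
$$
A_n=\{\theta\in\Theta_n:\ d(P_\theta,P)>2\varepsilon_n\}.
$$
By (6) and (7), almost surely, for large $n$,
$$
\lambda_n(A_n)\le e^{2s_n}\int_{A_n}\sqrt{p_\theta/p_\star}\,d\lambda. \tag{8}
$$

Use (2), with $K$ a sufficiently large power of $n$, to obtain a model $\tilde\theta$ with $d(P,P_{\tilde\theta})\le n^{-3}$ and $\tau(\tilde\theta)\le C\log n$. It need not belong to $\Theta_n$. Let $\tilde p$ be its stationary density. The event $G_n=\{p_\star\le2\tilde p\}$ has probability at least $1-2n^{-2}$.

For $\theta\in A_n$, Lemma 10 applies to $\theta$ and $\tilde\theta$, with $\varepsilon=\varepsilon_n$ and $T=C\log^2n$. It gives
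$$
\mathbb E\big[\mathbf 1_{G_n}\sqrt{p_\theta/p_\star}\big]\le\sqrt2\int\sqrt{p_\theta\tilde p}\le3\exp\Big(-\frac{c\,s_nn^\eta}{\log^4n}\Big).
$$
Integrate over $A_n$, and apply Markov's inequality and the Borel–Cantelli lemma once more. The integral in (8) is eventually at most $n^2$ times this last bound. Hence $\lambda_n(A_n)\to0$ almost surely.

**Part (c).** Use the family in the proof of Theorem 2(b), with new choices of the sets $S_m$. Put $n_m=\lceil CmN_m\rho^{-Lm}\rceil$, with $C$ large.

For $S\subset\mathsf B^m$, let $E_S$ be the event that $S$ is exactly the set of $v\in\mathsf B^m$ for which $0^Lv0$ occurs in $Y_{1:n_m}$. These events are disjoint. So we can choose a nonempty $S_m$ with
$$
\mathbb M(E_{S_m})\le(2^{N_m}-1)^{-1}.
$$
Make this choice for each $m$, and let $P$ be the resulting law.

With $P$-probability tending to one, $Y_{1:n_m-1}$ contains the first $\lfloor cn_m\rfloor$ complete words. A given $v\in S_m$ is absent from those words with probability at most $\exp(-c'n_m\rho^{Lm}/N_m)\le N_m^{-2}$. No $v\notin S_m$ can occur. Thus $P(E_{S_m})\to1$. By data processing, for large $m$,
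$$
\mathrm{KL}(P_{n_m}\|\mathbb M_{n_m})\ge P(E_{S_m})\log(2^{N_m}-1)-\log2\ge N_m/4.
$$
The divergence is nondecreasing in $n$, the ratios $n_{m+1}/n_m$ are bounded, and
$$
\frac{\log N_m}{\log n_m}\longrightarrow\frac{(L-1)\log b}{(L-1)\log b+L\log(1/\rho)}.
$$
This limit exceeds $\gamma'$ for large $L$. ∎

### 5.5 Proof of Corollary 5

It suffices to treat rational $\eta$. Put $\varepsilon_n=n^{-1/2+\eta}$, and fix a prior $\lambda$ as in Theorem 4. Let $I_n(\xi,Y_{1:n})$ be the indicator of the event
$$
\lambda_n\big(\theta:\ d(P_\theta,P^\xi)\le\varepsilon_n/2\big)>1/2.
$$
Under the joint law of $\xi\sim\Pi$ and $Y\sim P^\xi$, Theorem 4 gives $I_n\to1$ almost surely. Dominated convergence for conditional expectations along a filtration [4, Theorem 2] then gives $\mathbb E[I_n\mid Y_{1:n}]\to1$ almost surely.

If two values of $\xi$ both have $I_n=1$, their balls intersect, so their laws are within $\varepsilon_n$. The posterior mass within $\varepsilon_n$ of the true law therefore tends to one. Fubini's theorem completes the proof. ∎

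## 6. Conclusion

For finite alphabets, the regeneration radius determines the worst-case exponents of both finite-state approximation and cumulative prediction risk. It vanishes for many noncompact models with rough transition densities, and for smooth contracting models without densities. For such models, and for smooth emissions under (D1) and (D2), a posterior on finite HMMs learns the law of the observations at an almost parametric rate.

The results concern that law and do not recover the hidden kernel. Three questions are left open here: how to compute the approximations efficiently, whether the contraction exponent in Theorem 4(a) can be improved when $\rho>0$, and how to treat continuous observations that feed back into the state, as in GARCH models.

## Appendix. Useful lemmas

**Lemma 11.** *Let $\xi$ be Dirichlet with $K\ge2$ parameters equal to $a>0$. For every probability vector $x$ and every $t\in(0,1/2]$,*
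$$
\mathbb P\big(\xi_i\ge(1-t)x_i\text{ for all }i\big)\ge\exp\big(-CK\log(K/t)\big),
$$
*where $C$ depends only on $a$.*

*Proof.* Consider the smaller set on which $\xi_i\ge(1-t)x_i+t/(2K)$ for all $i$. It is a simplex of volume $(t/2)^{K-1}/(K-1)!$. On it, the Dirichlet density is at least $\Gamma(Ka)\Gamma(a)^{-K}(t/(2K))^{K(a-1)^+}$. Multiply the two quantities. ∎

**Lemma 12.** *Let $n,K\ge2$ and $R\ge1$. Consider all models with at most $K$ states and, in case (S), with emission parameters of norm at most $R$. Their likelihoods have a common measurable upper bound $\hat p$ satisfying*
$$
\log\int\hat p\,d\nu^{\otimes n}\le CK^2R\log(nK).
$$

*Proof.* Round the transition probabilities up to multiples of $1/(nK)$. For each number of states, this gives at most $(nK+1)^{K^2}$ matrices, with row sums at most $1+1/n$.

There are also $\exp(CR\log n)$ functions, each with integral at most $1+1/n$, such that every emission density lies below one of them. In case (F), this follows by rounding. In case (S), the embedding $W^{p,1}\subset L^\infty$ on a unit cube meeting $\{|u|\le R\}$ gives
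$$
\int\sup_{u\in\text{cube}}|\nabla_ug(u,y)|\,\nu(dy)\le Ce^{CR}.
$$
It therefore suffices to take the suprema of $g(\cdot,y)$ over subcubes of side $ce^{-CR}/n$.

Substitute these upper bounds into the likelihood. Each resulting function has integral at most $(1+1/n)^{2n}\le e^2$. Let $\hat p$ be their sum. ∎
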